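\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wt}{\widetilde}
\newcommand{\ov}{\overline}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tmat}{\mathcal{T}_{\mathrm{mat}}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sV}{\mathsf{V}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\arsinh}{arsinh}

\title{A Hardness View: Warm-Start Single Layer Attention Is Complete for Smooth Fixed-Depth Networks on $O(d)$ Tokens, and Encodes Dense Positive Definite Systems on $O(d^3)$ Tokens}
\author{Claude}
\date{Autonomous unpublished manuscript}

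\begin{document}
\maketitle

\begin{abstract}
Gao, Song, Wang and Yin study the single layer attention objective
\[
L(X,Y)=\tfrac12\|D(X)^{-1}\exp(A_1XA_2^\top)A_3Y-B\|_F^2
\]
on $n$ tokens of dimension $d$. Given a warm start and a regularizer that dominates the Hessian, their Newton method takes $\wt O((\Tmat(n,n,d)+\Tmat(n,d,d)+d^{2\omega})\log(1/\epsilon))$ time. The first two terms pay for a gradient. We ask how far the last term can be improved when the warm start is kept and the regularizer is dropped. We count operations on real numbers, and allow polylogarithmic dependence on conditioning and accuracy.

For $n=O(d)$, we prove that one self-attention layer is complete. For $\tau\ge\omega$, it can be trained from a warm start in $\wt O(d^\tau)$ time if and only if the same holds for every smooth network made of a fixed number of operations on $O(d)\times O(d)$ matrices. This includes transformers with a fixed number of layers and heads. The common exponent is at most $2+\omega$, and it is at least $4$ unless sparse linear systems can be solved in truly subquadratic time.

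For $n=\Theta(d^3)$ queries and $d$ nonzero keys, we give a linear time reduction from dense positive definite systems in $\Theta(d^2)$ unknowns. So if $\omega>2$ and these systems need matrix multiplication time, the exponent $2\omega$ cannot be lowered by any method whose remaining work is $\wt O(1)$ gradients or Hessian--vector products and $\wt O(\Tmat(n,d,d))$ operations. Finally, when the residual is small, we attain the running time of Gao et al.\ with no regularizer.
\end{abstract}

\section{Introduction}

Attention is the central operation of large language models, and the cost of evaluating it is by now well understood \cite{as23,ghs25,sxyy26}. So is the cost of its gradient \cite{as24}. Much less is known about the cost of finding the weights, which is the problem posed by Gao, Song, Wang and Yin \cite{gswy23}.

\begin{definition}[Attention regression \cite{gswy23}]\label{def:att}
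Given $A_1,A_2,A_3,B\in\R^{n\times d}$, and for $\theta=(X,Y)$ with $X,Y\in\R^{d\times d}$, put
\[
F(\theta):=D(X)^{-1}\exp(A_1XA_2^\top)A_3Y,\qquad L(\theta):=\tfrac12\|F(\theta)-B\|_F^2,
\]
where $D(X):=\diag(\exp(A_1XA_2^\top)\one_n)$. The entries of $A_1XA_2^\top$ are the \emph{logits}. The case $A_1=A_2=A_3$ is \emph{self-attention}.
\end{definition}

The loss is not convex, so \cite{gswy23} start near a strict local minimum. The next definition is their $(l,M)$-good condition (Definition 14.1 there), with the Lipschitz bound imposed on the ball where it is used. One parameter $\Lambda$ controls magnitudes, conditioning and accuracy.

\begin{definition}[Warm-start problem]\label{def:warm}
The input is a loss $L$, a point $\theta_0$, and a number $\Lambda\ge2$ that bounds all dimensions and the absolute values of all input entries. We are promised $l,M\in[1/\Lambda,\Lambda]$ and a point $\theta^*$ such that
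\begin{itemize}
\item $\nabla L(\theta^*)=0$ and $\nabla^2L(\theta^*)\succeq lI$;
\item $\nabla^2L$ is $M$-Lipschitz on the ball of radius $0.1\,l/M$ around $\theta^*$, and this ball contains $\theta_0$.
\end{itemize}
The task is to output a point within distance $\epsilon=1/\Lambda$ of $\theta^*$. An attention instance has \emph{small residual} if moreover $\|\nabla^2L(\theta_0)-J^\top J\|\le0.1\,l$, where $J$ is the Jacobian of $F$ at $\theta_0$.
\end{definition}

Throughout, time counts operations on real numbers and $\wt O$ hides powers of $\log\Lambda$. We write $\Tmat(a,b,c)$ for the cost of an $a\times b$ by $b\times c$ product, and follow the convention $\Tmat(d,d,d)=O(d^\omega)$. A \emph{pass} is one evaluation of $F$, of $\nabla L$, of a Jacobian--vector product, or of a Hessian--vector product.

The algorithm of \cite{gswy23} makes $\wt O(1)$ passes and spends $\wt O(nd+d^{2\omega})$ further time on Newton systems. The term $d^{2\omega}$ looks wasteful. It is the price of an unstructured system in $d^2$ unknowns, yet the tensor trick shows that the logits are the image of $X$ under the Kronecker product $A_1\otimes A_2$. Kronecker products can be inverted one factor at a time.

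\begin{center}
{\it Does the tensor structure of a single attention layer make it easier to optimize\\ than other models with $d^2$ parameters?}
\end{center}

We answer no in two regimes. In the first, a single layer is exactly as hard as a whole network.

\begin{theorem}[Completeness, informal version of Theorem~\ref{thm:complete}]\label{thm:i1}
Let $\tau\ge\omega$. Warm-start attention regression with $n=O(d)$ can be solved in $\wt O(d^\tau)$ time if and only if the warm-start problem can be solved in that time for every smooth network made of $O(1)$ operations on $O(d)\times O(d)$ matrices. Hardness holds for self-attention with small residual and initial logits in $[-4,4]$. The value $\tau=2+\omega$ is attainable. Any attainable $\tau$ gives an $\wt O(s^{\tau/2})$ time solver for linear systems with $s$ nonzero entries.
\end{theorem}

Thus $\tau\ge4$ unless sparse systems have a truly subquadratic solver, although a gradient costs only $O(d^\omega)$. In the second regime we reach the exponent $2\omega$ itself.

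\begin{theorem}[Dense systems, informal version of Theorem~\ref{thm:dense}]\label{thm:i2}
A dense positive definite system in $N$ unknowns reduces in $O(N^2)$ time to one warm-start attention instance with $d=\Theta(\sqrt N)$, $n=\Theta(d^3)$ and $d$ nonzero keys. Hence, if all warm-start attention instances can be solved with $\wt O(1)$ passes and $\wt O(\Tmat(n,d,d)+d^{2\omega-\delta})$ further time, then these systems can be solved in $\wt O(N^{1+\omega/2}+N^{\omega-\delta/2})$ time.
\end{theorem}

For $\omega>2$ and $\delta>0$, that would beat matrix multiplication time. Theorem~\ref{thm:i2} uses $A_1\ne A_2$, and its instances need not have small residual. It also does not constrain algorithms that spend $\Tmat(n,n,d)$ time on work other than passes. For those, our bound is the exponent $4$ of Theorem~\ref{thm:i1}.

We complement the lower bounds with an algorithm.

\begin{theorem}[Upper bound]\label{thm:upper}
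For all $n$ and $d$, warm-start attention instances with small residual can be solved with probability $1-1/\Lambda$ in $\wt O(\Tmat(n,n,d)+\Tmat(n,d,d)+d^{2\omega})$ time.
\end{theorem}

\paragraph{Relationship with the regularized problem}
The analysis in \cite{gswy23} adds a quadratic penalty on $A_1XA_2^\top$ and $A_3Y$, heavy enough that the penalty alone approximates the Hessian. The Hessian of that penalty consists of two Kronecker blocks and is easy to invert. Our lower bounds do not apply there. They concern the loss of Definition~\ref{def:att} itself.

\paragraph{Relationship with linear system solvers}
By solving $Sx=b$ we mean finding $S^{-1}b$ to within $1/\Lambda$, where $\Lambda$ bounds the dimension, the entries and $\|S^{-1}\|$. Our reductions are deterministic and unconditional. They replace $\Lambda$ by $\Lambda^{O(1)}$, so polynomially conditioned inputs give polynomially conditioned instances. They become lower bounds under the assumption that the exponents $2$ (sparse) and $\omega$ (dense positive definite) cannot be improved.

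\paragraph{Roadmap}
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:overview} explains the ideas. Section~\ref{sec:prelim} collects basic tools. Section~\ref{sec:jac} plants a linear equation in the Jacobian of self-attention, and Section~\ref{sec:complete} derives completeness from it. Section~\ref{sec:dense} plants a dense matrix in the Hessian. Section~\ref{sec:alg} proves the upper bound.

\section{Related Work}\label{sec:related}

\paragraph{Hardness of attention}
Alman and Song give quadratic lower bounds under SETH for attention \cite{as23} and for its gradient \cite{as24}. The second paper points to the Hessian as the expensive part of \cite{gswy23}. Haverbeck et al.\ \cite{hap26} extend quadratic hardness to coarse approximation. For large $d$, Gupta et al.\ \cite{ghs25} show that $\Tmat(n,d,n)$ is conditionally optimal for evaluation. Saha et al.\ \cite{sxyy26} show that many heads and layers cannot be evaluated much faster than one at a time. For a single layer, none of these bounds exceeds the cost of one pass. To our knowledge, ours are the first bounds for the warm-start problem that do. Fine-grained hardness of training was studied earlier for kernel methods and final layers \cite{bis17}.

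\paragraph{Hardness of structured linear systems}
Kyng and Zhang \cite{kz17} introduced the program of proving that a structured family of linear systems is as hard as the general case. See \cite{dkpz22,a26} for further families. Our work follows that program. Conjugate gradients \cite{hs52} solves sparse systems in quadratic time in exact arithmetic, and Kelner \cite{k26} obtains a comparable bit complexity. Bafna and Vyas \cite{bv21} derive the exponent $2$ for sparse systems, and $\omega$ for positive semidefinite systems and for well-conditioned ones, from conjectures about computing rank. Our assumptions impose conditioning together with sparsity or definiteness, so we do not claim that they follow from those conjectures.

\paragraph{Second-order methods and sketching}
Kronecker approximations of curvature underlie K-FAC \cite{mg15}. Fast Hessian--vector products are due to Pearlmutter \cite{p94}. The idea of writing a Newton step as a larger system, with an unknown for each intermediate value, appears in \cite{g90}. We route permutations through Bene\v s networks \cite{b64,w68}, as Dao et al.\ \cite{dsg20} do to express sparse matrices by butterfly products. Our upper bound adapts known leverage score methods \cite{ss11,lmp13,klm14,clm15} to the attention Jacobian.

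\section{Technique Overview}\label{sec:overview}

\subsection{Lower Bounds}

\paragraph{From optimization to a linear system}
Suppose $\theta_0$ is a local minimum with Hessian $H_0\succ0$. Moving the labels by $\eta E$ moves the minimum by about $\eta H_0^{-1}J^\top E$. Every optimizer must therefore solve this system, whether or not it uses Newton's method.

\paragraph{Softmax supplies arbitrary signed masks}
Take four tokens, indexed by signs $\sigma,\chi$, with key $\sigma q$, value $\sigma\chi r$ and logit $\chi s$. Their weighted key and value means vanish, and their key--value covariance is proportional to $\sinh(s)qr^\top$. Each query can choose its own $s$. So the Jacobian can apply any entrywise mask between two matrix products. Masks, products and transposes are all that occur in the Newton system of a network, and transposes can be built from the other two.

\paragraph{Fixing the other weights}
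Storing the masks creates many extra weights, and a warm start needs positive curvature in all of them. We add tokens that determine the extra weights. A sign symmetry ensures that, to first order, their outputs do not depend on the planted block at all. We can therefore write their labels without knowing the solution.

\paragraph{The normalizer supplies dense matrices}
The Hessian of a softmax output has the form $\diag(y)-yf^\top-fy^\top$, where the label controls $y$. The rank-one terms come from $D(X)^{-1}$. With $d+1$ attention patterns $f$, they span all symmetric matrices. This lets $O(d^3)$ labels store $d^4$ coefficients while only $d$ keys are used.

\subsection{Algorithm}
With small residual, $J^\top J$ approximates the Hessian. We estimate the leverage scores of the $nd$ rows of $J$ with $\wt O(1)$ passes. We then write down only $\wt O(d^2)$ sampled rows, using rectangular matrix multiplication.

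\section{Preliminary}\label{sec:prelim}

Section~\ref{sub:facts} lists basic facts. Section~\ref{sub:plant} turns an optimizer into a linear solver.

\paragraph{Notation}
We write $\circ$ for the entrywise product, $e_i$ for a standard basis vector and $\one$ for the all-ones vector. The norm $\|\cdot\|$ is Euclidean on vectors, weights, outputs and matrix unknowns, and is the operator norm on linear maps. The submatrix of $\Sigma$ with rows $I$ and columns $I'$ is $\Sigma[I,I']$. A direction in weight space is $\Delta=(\Delta_X,\Delta_Y)$. A valid instance stays valid when $\Lambda$ is increased.

\subsection{Basic Facts}\label{sub:facts}

\begin{fact}\label{fac:der}
Let $a^\top$ be a row of $A_1$, and let $f\in\R^n$ be its vector of attention weights. The corresponding row of $J\Delta$ is
\begin{equation}\label{eq:jac}
(J\Delta)_a=a^\top\Delta_XA_2^\top(\diag(f)-ff^\top)A_3Y+f^\top A_3\Delta_Y.
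\end{equation}
A pass takes $O(\Tmat(n,n,d)+\Tmat(n,d,d))$ time. If all dimensions and entries are bounded by $\Lambda^{O(1)}$, then so are $F$ and its first three derivatives.
\end{fact}

The last claim holds because each derivative of softmax is a polynomial in the attention weights, which lie in $[0,1]$.

\begin{fact}[Inexact Newton]\label{fac:newton}
A warm-start problem is solved by $O(\log\Lambda)$ Newton steps, each computed to within $\Lambda^{-2}/20$. The iterates stay in the ball of Definition~\ref{def:warm}, on which $\nabla^2L\succeq0.9\,lI$.
\end{fact}
\begin{proof}
The curvature bound follows from the Lipschitz condition. An exact step takes the distance to $\theta^*$ from $r$ to at most $Mr^2/(1.8\,l)\le r/18$. The radius of the ball lies between $0.1\Lambda^{-2}$ and $0.1\Lambda^2$, so the error of a step is at most half the radius. The claim follows by induction.
\end{proof}

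In particular, $\theta^*$ is unique, since it is the limit of exact Newton iteration from $\theta_0$.

\subsection{Planting a Linear System}\label{sub:plant}

\begin{lemma}\label{lem:plant}
Suppose that
\begin{itemize}
\item $n$, $d$ and the entries of $A_1,A_2,A_3,B_0,E$ and $\theta_0$ are bounded by $\Lambda$;
\item the loss $L_0$ with labels $B_0$ has $\nabla L_0(\theta_0)=0$ and $H_0:=\nabla^2L_0(\theta_0)\succeq I/\Lambda$;
\item $\eta=\Lambda^{-c}$ for a large enough absolute constant $c$, and $B=B_0+\eta E$.
\end{itemize}
Then
\begin{itemize}
\item {\bf Part 1.} The labels $B$ and the point $\theta_0$ form a warm-start instance with parameter $\eta^{-2}$. It has small residual if $B_0=F(\theta_0)$.
\item {\bf Part 2.} Every valid answer $\theta$ satisfies $\|(\theta-\theta_0)/\eta-H_0^{-1}J^\top E\|\le1/\Lambda$.
\end{itemize}
\end{lemma}
\begin{proof}
{\bf Proof of Part 1.}
Up to a constant, $L=L_0-\eta\langle E,F\rangle$. By Fact~\ref{fac:der}, some $M=\Lambda^{O(1)}$ with $M\ge\Lambda$, independent of $\eta\le1$, bounds three quantities: $\|J^\top E\|$, $\|\nabla^2\langle E,F\rangle(\theta_0)\|$, and the Lipschitz constant of $\nabla^2L$ within distance $1$ of $\theta_0$.

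Put $l=1/(2\Lambda)$ and $\rho=0.1\,l/M$. For large $c$ we have $\eta M\le0.1\,l$ and $2\eta M/l\le\rho$. Within distance $2\rho$ of $\theta_0$,
\[
\nabla^2L\succeq(2l-\eta M-2\rho M)I\succeq lI.
\]
So $L\ge L(\theta_0)-\eta Mr+lr^2/2$ at distance $r\le2\rho$. The minimizer $\theta^*$ over this ball therefore lies at distance $r\le2\eta M/l\le\rho$, and it is stationary. This verifies Definition~\ref{def:warm}. If $B_0=F(\theta_0)$, then $H_0=J^\top J$, and $\|\nabla^2L(\theta_0)-H_0\|\le\eta M\le0.1\,l$.

{\bf Proof of Part 2.}
Expanding $\nabla L(\theta^*)=0$ around $\theta_0$ gives
\[
\|H_0(\theta^*-\theta_0)-\eta J^\top E\|\le\eta Mr+Mr^2/2\le\eta^2\Lambda^{O(1)},
\]
where the exponent does not depend on $c$. Multiply by $H_0^{-1}/\eta$ and use $\|\theta-\theta^*\|\le\eta^2$.
\end{proof}

\section{The Jacobian of Self-Attention}\label{sec:jac}

Section~\ref{sub:jmain} states the reduction, and Section~\ref{sub:tokens} defines the tokens. Section~\ref{sub:block} computes the Jacobian on the planted block. Section~\ref{sub:inj} bounds its smallest singular value.

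\subsection{Main Result}\label{sub:jmain}

\begin{definition}\label{def:masked}
A \emph{masked equation} in the unknown $Z\in\R^{m'\times m}$ is
\[
\mathcal M(Z):=(W\circ(PZQ^\top))R=C,
\]
where $P\in\R^{h\times m'}$, $Q,R\in\R^{k\times m}$, $W\in\R^{h\times k}$ and $C\in\R^{h\times m}$. A linear system is \emph{$\Lambda$-tame} if it has a solution, its dimensions and given entries are bounded by $\Lambda$, and its left-hand side has norm at least $\|Z\|/\Lambda$ at every $Z$.
\end{definition}

\begin{theorem}\label{thm:masked}
Given a $\Lambda$-tame masked equation, one can construct a warm-start self-attention instance such that
\begin{itemize}
\item $d=m'+k+2m+O(1)$, $n\le12d+4h$, and the parameter is $\Lambda^{O(1)}$;
\item the residual is small, and the initial logits lie in $[-4,4]$;
\item every valid answer yields the solution of the equation to within $1/\Lambda$.
\end{itemize}
The construction and the decoding take $O(\Tmat(n,n,d))$ time.
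\end{theorem}

\subsection{Defining the Tokens}\label{sub:tokens}

By rescaling, and replacing $\Lambda$ with $\Lambda^5$, assume that the entries of $P,Q,R,W$ lie in $[-1,1]$. By adding zero rows to $Q,R$ and zero columns to $W$, assume that $k$ exceeds a large absolute constant. Write $p_j,q_i,r_i$ for the rows of $P,Q,R$. Row $j$ of $\mathcal M(Z)$ is then $p_j^\top Z\sum_iW_{ji}q_ir_i^\top$.

Split the $d=m'+(k+1)+2m$ coordinates into blocks $\sP,\sS,\sK,\sV$ of sizes $m',k+1,m,m$. Write a vector as $(p,s,u,v)$, with $s$ indexed by $0,\dots,k$. Let $X_0=I$, and let $Y_0$ be the coordinate projection that sets the block $\sK$ to zero. Consider the group of four sign changes
\[
g_{\sigma,\chi}(p,s,u,v):=(\chi p,\chi s,\sigma u,\sigma\chi v),\qquad\sigma,\chi\in\{\pm1\}.
\]
The \emph{orbit} of a vector is the list of its four images, repetitions included. The rows of $A_1=A_2=A_3$ are:
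\begin{itemize}
\item {\bf Anchors:} $te_i$ for $i\in[d]$ and $t\in\{\pm1,\pm2\}$.
\item {\bf Channels:} the orbits of $\gamma(0,e_i,q_i,r_i)$ for $i\in[k]$, and of $\gamma(0,e_0,e_i,e_i)$ for $i\in[m]$.
\item {\bf Probes:} the orbits of $a_0:=\gamma(0,e_0,0,0)$, and of $a_0+\gamma^5e_i$ for each coordinate $i\notin\sP$.
\item {\bf Equation tokens:} the orbits of $b_j:=\gamma(p_j,s_j,0,0)$ for $j\in[h]$, where $s_{j,0}=0$ and $s_{j,i}=\gamma^{-2}\arsinh(\gamma^2W_{ji})\in[-1,1]$.
\end{itemize}
The number of tokens satisfies $4d\le n\le12d+4h$, and we set $\gamma:=n^{-4}$. Every token other than an anchor has norm at most $\gamma\sqrt d$. All tokens have norm at most $2$, so the logits lie in $[-4,4]$.

For $a\in\R^d$, give token $x$ the probability $e^{\langle a,x\rangle}/\alpha_a$, where $\alpha_a$ is the normalizer. Let $\mu_a$ and $\Sigma_a$ be the mean and covariance of this distribution. For tokens $a$ we have $\alpha_a=\Theta(n)$, and Eq.~\eqref{eq:jac} reads
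\begin{equation}\label{eq:self}
(J\Delta)_a=a^\top\Delta_X\Sigma_aY_0+\mu_a^\top\Delta_Y.
\end{equation}
The multiset of tokens is invariant under the group. Hence $\alpha_{ga}=\alpha_a$ and $\Sigma_{ga}=g\Sigma_ag$.

\subsection{The Planted Block}\label{sub:block}

Let $\iota(Z)$ be the direction with $\Delta_X[\sP,\sK]=Z$ and all other entries zero.

\begin{lemma}\label{lem:block}
The tokens above have the following properties.
\begin{itemize}
\item {\bf Part 1.} If $a=(p,s,0,0)$, then $\Sigma_a[\sK,\sP\cup\sS]=0$ and
\[
\Sigma_a[\sK,\sV]=\frac{4\gamma^2}{\alpha_a}\Big(\sinh(\gamma s_0)I+\sum_{i=1}^k\sinh(\gamma s_i)q_ir_i^\top\Big).
\]
\item {\bf Part 2.} On the orbit of $b_j$, each row of $J\iota(Z)$ equals $(4\gamma^5/\alpha_{b_j})\cdot(0,0,0,\mathcal M(Z)_{j,*})$. All other rows are zero.
\end{itemize}
\end{lemma}
\begin{proof}
{\bf Proof of Part 1.}
The map $g_{-1,1}$ fixes $a$, so it preserves the distribution. It negates $u,v$ and fixes $p,s$. Thus $u$ and $v$ have mean zero and are uncorrelated with $(p,s)$. Only channels have both $u\ne0$ and $v\ne0$. The orbit of $\gamma(0,e_i,q,r)$ contributes to $\alpha_a\mathbb E[uv^\top]$ the amount
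\[
\sum_{\sigma,\chi}e^{\chi\gamma s_i}\gamma^2(\sigma q)(\sigma\chi r)^\top=4\gamma^2\sinh(\gamma s_i)qr^\top.
\]

{\bf Proof of Part 2.}
By Eq.~\eqref{eq:self}, the row of a token $a=(p,s,u,v)$ is $p^\top Z\,\Sigma_a[\sK,*]Y_0$. It vanishes if $p=0$. The remaining tokens are the anchors in $\sP$ and the tokens $\pm b_j$, and Part 1 applies to both. The anchors have $s=0$, so their rows vanish. For $\pm b_j$, the coefficient of $q_ir_i^\top$ in the sum is $\sinh(\pm\gamma^2s_{j,i})=\pm\gamma^2W_{ji}$. This sign cancels the sign of $p=\pm\gamma p_j$.
\end{proof}

\subsection{The Smallest Singular Value}\label{sub:inj}

Split a direction as $\Delta=\Delta^{(1)}+\Delta^{(2)}+\Delta^{(3)}$. The piece $\Delta^{(1)}$ consists of $\Delta_Y$ and the columns of $\Delta_X$ outside $\sK$. The piece $\Delta^{(2)}$ is the block $\Delta_X[\sP^c,\sK]$, and $\Delta^{(3)}$ is the planted block $\Delta_X[\sP,\sK]$.

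\begin{lemma}\label{lem:inj}
For every $\Delta$,
\begin{itemize}
\item {\bf Part 1.} $\|\Delta^{(1)}\|\le\poly(n)\|J\Delta\|$.
\item {\bf Part 2.} $\|\Delta^{(2)}\|\le\poly(n)\|J\Delta\|$.
\item {\bf Part 3.} $\|\Delta^{(3)}\|\le\Lambda\poly(n)\|J\Delta\|$.
\end{itemize}
\end{lemma}
\begin{proof}
{\bf Proof of Part 1.}
Fix $i\in[d]$ and $t\in\{1,2\}$. Put $\ov\Sigma=\frac12(\Sigma_{te_i}+\Sigma_{-te_i})$ and $\ov\mu=\frac12(\mu_{te_i}-\mu_{-te_i})$. Then
\[
o_{i,t}:=\tfrac12\big((J\Delta)_{te_i}-(J\Delta)_{-te_i}\big)=t\,e_i^\top\Delta_X\ov\Sigma Y_0+\ov\mu^\top\Delta_Y.
\]
The group preserves the pair $\{\pm te_i\}$, so it commutes with $\ov\Sigma$. It acts on $\sK$ by $\sigma$, and on the other blocks by $\chi$ or $\sigma\chi$. Hence $\ov\Sigma[\sK,\sK^c]=0$, and $o_{i,t}$ depends only on $\Delta^{(1)}$. We evaluate it at $\Delta^{(1)}$. Let $\zeta$ be the largest absolute entry of $\Delta^{(1)}$.

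Replace all tokens other than anchors by zero. This changes each entry of $\ov\mu$ and $\ov\Sigma$ by $O(\gamma\sqrt d)$. With $\phi(t)=2\cosh t+2\cosh2t$ and $\alpha=n-4+\phi(t)$, the new values are
\[
\frac{\phi'(t)}{\alpha}e_i\qquad\text{and}\qquad\frac1\alpha\Big(10I+\big(\phi''(t)-10-\phi'(t)^2/\alpha\big)e_ie_i^\top\Big).
\]
Since $\gamma nd^{3/2}\le1/n$, for each coordinate $j$ we obtain
\[
\alpha\,(o_{i,t})_j=t\,c_{ij}(t)(\Delta_X)_{ij}+\phi'(t)(\Delta_Y)_{ij}+O(\zeta/n).
\]
Here $c_{ij}=0$ for $j\in\sK$. For $j\notin\sK$, we have $c_{ij}=10$ if $j\ne i$, and $c_{ii}=\phi''$.

For $j\in\sK$, this equation controls $(\Delta_Y)_{ij}$. For $j\notin\sK$, the values $t=1,2$ give a $2\times2$ system whose determinant is
\[
10(\phi'(2)-2\phi'(1))\qquad\text{or}\qquad\phi''(1)\phi'(2)-2\phi''(2)\phi'(1).
\]
To one decimal place, $\phi'(1),\phi'(2),\phi''(1),\phi''(2)$ are $16.9$, $116.4$, $33.2$ and $226.0$. So both determinants are nonzero constants. It follows that $\zeta\le O(n)\|J\Delta\|+O(\zeta/n)$. As $n$ is large, $\zeta\le O(n)\|J\Delta\|$.

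{\bf Proof of Part 2.}
Let $\Delta'=\Delta-\Delta^{(1)}$ and $\widehat Z=\Delta_X[*,\sK]$. Part 1 and $\|J\|\le\poly(n)$ give $\|J\Delta'\|\le\poly(n)\|J\Delta\|$. The $\sV$ block of $(J\Delta')_a$ is $a^\top\widehat Z\,\Sigma_a[\sK,\sV]$.

By Lemma~\ref{lem:block}, $\Sigma_{a_0}[\sK,\sV]$ is a multiple $\Omega(\gamma^4/n)$ of the identity. The derivative of $a\mapsto\Sigma_a$ is a third central moment of vectors of norm at most $2$, so this map is $64$-Lipschitz. Therefore, for $a=a_0$ and $a=a_0+\gamma^5e_i$,
\[
\sigma_{\min}(\Sigma_a[\sK,\sV])\ge\Omega(\gamma^4/n)-64\gamma^5\ge\gamma^5.
\]
Thus $\|a^\top\widehat Z\|\le\gamma^{-5}\|J\Delta'\|$ for these probes. Subtracting gives $\|e_i^\top\widehat Z\|\le2\gamma^{-10}\|J\Delta'\|$ for every $i\notin\sP$.

{\bf Proof of Part 3.}
Write $\Delta^{(3)}=\iota(Z)$. Then
\[
\|Z\|\le\Lambda\|\mathcal M(Z)\|\le\Lambda\poly(n)\|J\Delta^{(3)}\|\le\Lambda\poly(n)\|J\Delta\|,
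\]
where the three steps use tameness, Lemma~\ref{lem:block}, and Parts 1 and 2, in that order.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:masked}]
Let $B_0=F(\theta_0)$. Give $E$ the row $(4\gamma^5/\alpha_{b_j})(0,0,0,C_{j,*})$ on the orbit of $b_j$, and zero rows elsewhere. One forward computation yields both matrices. If $Z^*$ solves the equation, Lemma~\ref{lem:block} gives $E=J\iota(Z^*)$. By Lemma~\ref{lem:inj}, $H_0=J^\top J\succeq\Lambda^{-O(1)}I$. So $H_0^{-1}J^\top E=\iota(Z^*)$, and Lemma~\ref{lem:plant} applies with parameter $\Lambda^{O(1)}$.
\end{proof}

\section{Completeness}\label{sec:complete}

Section~\ref{sub:cmain} defines networks and states the theorem. Section~\ref{sub:sys} merges many equations into one. Section~\ref{sub:enc} encodes Newton systems and sparse systems, and finishes the proof.

\subsection{Main Result}\label{sub:cmain}

\begin{definition}[Matrix network]\label{def:net}
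A \emph{matrix network} is a fixed finite sequence of nodes. At width $w$, each node is a matrix with at most $w$ rows and columns, of one of these kinds:
\begin{itemize}
\item a weight matrix or a data matrix;
\item a sum, product or entrywise product of two earlier nodes, or the transpose of one;
\item the row-wise softmax of an earlier node, possibly restricted to a given pattern of entries;
\item a $C^2$ function $\varphi$ applied entrywise to an earlier node, with $\varphi,\varphi',\varphi''$ computable at unit cost.
\end{itemize}
The loss is the sum of the entries of the last node. In its warm-start problem, $\Lambda$ must also bound the entries of all nodes, and the values of $\varphi'$ and $\varphi''$ that arise, throughout the ball of Definition~\ref{def:warm}.
\end{definition}

This covers transformers on $O(w)$ tokens with a fixed number of layers and heads, causal masks, residual connections, layer normalization and smooth activations. The promise $\nabla^2L(\theta^*)\succ0$ requires that continuous symmetries of the weights be removed, for example by a proximal term in the loss.

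\begin{theorem}\label{thm:complete}
For $\tau\ge\omega$, the following statements about warm-start problems are equivalent.
\begin{itemize}
\item[(a)] Self-attention instances with $n\le18d$, small residual and initial logits in $[-4,4]$ can be solved in $\wt O(d^\tau)$ time.
\item[(b)] For every constant $c$, attention instances with $n\le cd$ can be solved in $\wt O(d^\tau)$ time.
\item[(c)] For every matrix network, instances of width $w$ can be solved in $\wt O(w^\tau)$ time.
\end{itemize}
They hold for $\tau=2+\omega$. They imply that linear systems with $s$ nonzero entries can be solved in $\wt O(s^{\tau/2})$ time. Algorithms may be randomized, with failure probability $1/\Lambda$.
\end{theorem}

\subsection{From Many Equations to One}\label{sub:sys}

A \emph{masked system} of width $w$ has unknowns $U_1,U_2,\ldots\in\R^{w\times w}$. Each equation sets a sum of terms equal to a given matrix. A term is either \emph{plain}, $W\circ(PU_iQ^\top)$, or \emph{permuted}, $W\circ\pi(U_i)$, where $\pi$ is any permutation of the $w^2$ entries.

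Smaller matrices are padded with zeros, and one more equation per unknown forces its padding to vanish. So we may take $w$ to be a large power of two. To check tameness below, we set the right-hand sides to zero, assume that every equation holds to within $\varepsilon$, and bound the unknowns by $\Lambda^{O(1)}\varepsilon$.

\begin{lemma}\label{lem:merge}
Consider a $\Lambda$-tame masked system of width $w$ with $O(1)$ terms. In $\wt O(w^2)$ time it can be converted into each of the following, whose solutions contain the original solution.
\begin{itemize}
\item {\bf Part 1.} A $\Lambda^{O(1)}$-tame masked system with $\ell=O(\log w)$ terms, all plain.
\item {\bf Part 2.} A $\Lambda^{O(1)}$-tame masked equation with $m'=2w$, $m=\ell w$, $h\le3\ell w$ and $k\le4\ell w$.
\end{itemize}
\end{lemma}
\begin{proof}
{\bf Proof of Part 1.}
Address the entries by $b=2\log_2w$ bits. Every permutation of the addresses is a composition $\pi_{2b-1}\cdots\pi_1$ in which each $\pi_j$ swaps some pairs of addresses that differ in one fixed bit. This factorization can be found in $O(bw^2)$ time \cite{b64,w68}. Flipping a fixed bit permutes the rows or the columns of a matrix. Therefore
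\[
\pi_j(V)=W\circ V+(\one\one^\top-W)\circ(PVQ^\top)
\]
for a $0/1$ matrix $W$ and permutation matrices $P,Q$.

For a term containing $\pi(U_i)$, add unknowns $V_j$ and equations $V_j-\pi_j(V_{j-1})=0$, where $V_0=U_i$. Replace $\pi(U_i)$ by $V_{2b-1}$. Permutations are isometries, so errors of $\varepsilon$ leave $V_j$ within $2b\varepsilon$ of $\pi_j\cdots\pi_1(U_i)$. The original equations then hold to within $\Lambda^{O(1)}\varepsilon$. This bounds the $U_i$, and hence the $V_j$.

{\bf Proof of Part 2.}
Write the terms as $W_\beta\circ(P_\beta U_{i(\beta)}Q_\beta^\top)$ for $\beta\in[\ell]$. Let $Z\in\R^{2w\times\ell w}$ have $w\times w$ blocks $Z_{0\beta}$ and $Z_{1\beta}$. Impose
\[
Z_{0\beta}-Z_{0\beta'}=0,\qquad P_\beta Z_{0\beta}-Z_{1\beta}=0,\qquad\sum_{\beta\text{ in equation }t}W_\beta\circ(Z_{1\beta}Q_\beta^\top)=C_t.
\]
Here $\beta'$ is the first term that uses the unknown $i(\beta)$, and $C_t$ is the right-hand side of equation $t$. With $U_{i(\beta)}:=Z_{0\beta'}$, this is the previous system. Errors of $\varepsilon$ here give errors of $\Lambda^{O(1)}\varepsilon$ there, so tameness is preserved.

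There are at most $3\ell$ equations. Equation $e$ has the form $\sum_\nu W'_\nu\circ(P'_eZQ_\nu'^\top)=C'_e$, with a \emph{single} left factor $P'_e$, namely $[I,0]$, $[P_\beta,-I]$ or $[0,I]$. There are at most $4\ell$ summands $\nu$ in total.

Stack the $P'_e$ to form $P$, and the $Q'_\nu$ to form $Q$. Let block $(e,\nu)$ of $W$ be $W'_\nu$ if $\nu$ belongs to $e$, and zero otherwise. Let $R$ be a stack of copies of $[I_w,0]\in\R^{w\times\ell w}$. Block row $e$ of $(W\circ(PZQ^\top))R$ is then the left-hand side of equation $e$, padded with zeros.
\end{proof}

\subsection{Newton Systems and Sparse Systems}\label{sub:enc}

\begin{lemma}\label{lem:enc}
Each of the following is part of the solution of a $\Lambda^{O(1)}$-tame masked system with $O(1)$ terms.
\begin{itemize}
\item {\bf Part 1.} The Newton step of a fixed matrix network at any point of the ball in Definition~\ref{def:warm}. The system has width $O(w)$ and is built in $O(w^\omega)$ time.
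\item {\bf Part 2.} The solution of a linear system $Sx=b$ with $s$ nonzero entries and parameter $\Lambda$. The system has width $O(\sqrt s)$ and is built in $\wt O(s)$ time.
\end{itemize}
\end{lemma}
\begin{proof}
{\bf Proof of Part 1.}
Backpropagation extends the network by $O(1)$ nodes so that it also computes $\nabla L$. The new nodes use sums, both kinds of product, transposes, constant matrices and entrywise $\varphi'$. All node values are bounded by $\Lambda^{O(1)}$ and are computed in $O(w^\omega)$ time.

Introduce an unknown $\dot U$ for the directional derivative of each node $U$. The unknowns at the weight nodes form the direction $\Delta$. At data nodes impose $\dot U=0$. At the other nodes, apart from softmax, impose the chain rule, which equates $\dot U$ with one of
\[
\dot U_1+\dot U_2,\quad\dot U_1U_2+U_1\dot U_2,\quad U_2\circ\dot U_1+U_1\circ\dot U_2,\quad\dot U_1^\top,\quad\psi'(U_1)\circ\dot U_1,
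\]
where $\psi$ is $\varphi$ or $\varphi'$. If $U$ is the softmax of $U_1$, use an extra unknown $V$ and impose $V=U\circ\dot U_1$ and $\dot U=V-U\circ(V\one\one^\top)$. Every term here is plain, except the transpose, which is permuted. Finally, set the unknowns at the gradient nodes equal to $\nabla L$.

Eliminating the auxiliary unknowns leaves $\nabla^2L\cdot\Delta=\nabla L$. There are $O(1)$ nodes, so errors of $\varepsilon$ leave each unknown within $\Lambda^{O(1)}\varepsilon$ of the value determined by $\Delta$. With zero right-hand sides this gives $\|\nabla^2L\cdot\Delta\|\le\Lambda^{O(1)}\varepsilon$. Tameness follows from $\nabla^2L\succeq0.9\,lI$.

{\bf Proof of Part 2.}
Use two vectors $z,y$ indexed by the nonzero positions of $S$, and store each in a square matrix. For each nonzero position $(i,j)$ impose the following.
\begin{itemize}
\item $z_{ij}=z_{i'j}$, where $(i',j)$ is the cyclically previous nonzero position in the column.
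\item $y_{ij}=y_{ij'}+S_{ij}z_{ij}$, where $(i,j')$ is the cyclically previous nonzero position in the row. The term $y_{ij'}$ is masked out at the first position of the row.
\item $y_{ij}=b_i$, if $(i,j)$ is the last nonzero position in its row.
\end{itemize}
These are three matrix equations that use two permutations. Their solution has $z_{ij}=x_j$. With zero right-hand sides and errors of $\varepsilon$, each $z_{ij}$ is within $s\varepsilon$ of a number $x_j$ that depends only on the column. Summing along rows gives $\|Sx\|\le\Lambda^{O(1)}\varepsilon$. This bounds $x$, then $z$, then $y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
The attention loss is a matrix network whose nodes are bounded by $\Lambda^{O(1)}$ on the ball. So (c) implies (b), and (b) clearly implies (a).

Assume (a). By Lemma~\ref{lem:merge} and Theorem~\ref{thm:masked}, a tame masked system of width $w$ with $O(1)$ terms reduces in $\wt O(w^\omega)$ time to a self-attention instance with $d=O(w\log w)$. Since $h\le3m\le3d/2$, that instance has $n\le18d$. So such systems can be solved to accuracy $\Lambda^{-c}$, for any constant $c$, in $\wt O(w^\tau)$ time. Part 1 of Lemma~\ref{lem:enc} and Fact~\ref{fac:newton} now give (c), with a union bound over the $O(\log\Lambda)$ calls. Part 2 gives the claim about sparse systems.

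Finally, a matrix network has $O(w^2)$ weights, and a Hessian--vector product costs $O(w^\omega)$. In exact arithmetic, conjugate gradients finds a Newton step with $O(w^2)$ such products \cite{hs52}. So (c) holds for $\tau=2+\omega$.
\end{proof}

\section{The Hessian Encodes Dense Matrices}\label{sec:dense}

Section~\ref{sub:dmain} states the reduction. Section~\ref{sub:form} rewrites a dense matrix using symmetric blocks. Section~\ref{sub:queries} defines the instance, and Section~\ref{sub:labels} chooses its labels.

\subsection{Main Result}\label{sub:dmain}

\begin{theorem}\label{thm:dense}
Let $Sx=b$ be a symmetric positive definite system in $N$ unknowns with parameter $\Lambda$. In $O(N^2)$ time one can construct a warm-start attention instance such that
\begin{itemize}
\item $d=\Theta(\sqrt N)$, $n=\Theta(d^3)$, the parameter is $\Lambda^{O(1)}$, and the initial logits lie in $[-2,2]$;
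\item $A_2=A_3$ has $d$ nonzero rows, and a pass at any point costs $O(\Tmat(n,d,d))=O(d^{2+\omega})$;
\item every valid answer yields $S^{-1}b$ to within $1/\Lambda$ in $O(N)$ time.
\end{itemize}
\end{theorem}

Theorem~\ref{thm:i2} follows by running the assumed algorithm on this instance and carrying out each of its passes in $O(d^{2+\omega})=O(N^{1+\omega/2})$ time.

\subsection{A Quadratic Form with Symmetric Blocks}\label{sub:form}

After scaling, padding and replacing $\Lambda$ by a power, assume that $N=w^2$, that $w$ exceeds a large constant, and that $I/\Lambda\preceq S\preceq I$. Let $K=I-S$, with rows and columns indexed by $[w]^2$. Set $m=2w$ and $d=2m$. For $Z\in\R^{m\times d}$, write $z_1,\dots,z_m\in\R^d$ for its rows. Write its first $m$ columns as $\left(\begin{smallmatrix}U&U'\\V'&V\end{smallmatrix}\right)$, with $w\times w$ blocks, and its other columns as $Z'$. Define the symmetric operator $\Phi$ by
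\begin{align*}
\langle Z,\Phi Z\rangle:={}&\|U\|^2+\|V\|^2+2w(\|U'\|^2+\|V'\|^2+\|Z'\|^2)\\
&-2\sum_{i,j,i',j'\in[w]}K_{(i,i'),(j,j')}\big(U_{ii'}V_{jj'}+U'_{ij'}V'_{ji'}\big).
\end{align*}
Let $G\in\R^{m\times d}$ contain $b$ in each of the blocks $U$ and $V$, and zeros elsewhere.

\begin{lemma}\label{lem:form}
The operator $\Phi$ has the following properties.
\begin{itemize}
\item {\bf Part 1.} $\langle Z,\Phi Z\rangle=\sum_{1\le i\le j\le m}z_i^\top T_{ij}z_j$ for symmetric $T_{ij}\in\R^{d\times d}$, computable in $O(d^4)$ total time.
\item {\bf Part 2.} $\Phi\succeq I/\Lambda$, and the block $U$ of $\Phi^{-1}G$ is $S^{-1}b$.
\end{itemize}
\end{lemma}
\begin{proof}
{\bf Proof of Part 1.}
The squared norms give diagonal matrices $T_{ii}$. The last bracket equals $z_i^\top(e_{i'}e_{w+j'}^\top+e_{w+j'}e_{i'}^\top)z_{w+j}$.

{\bf Proof of Part 2.}
The groups of variables $(U,V)$, $(U',V')$ and $Z'$ do not interact. On $(U,V)$ the operator is $\left(\begin{smallmatrix}I&-K\\-K&I\end{smallmatrix}\right)$. Its eigenvalues are those of $S$ and $2I-S$, and it maps $(x,x)$ to $(Sx,Sx)$. On $(U',V')$, the cross term has absolute value at most $2\|K\|_F\|U'\|\|V'\|\le w(\|U'\|^2+\|V'\|^2)$.
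\end{proof}

\subsection{Defining the Queries}\label{sub:queries}

Take
\[
A_2=A_3=\begin{pmatrix}I_d\\0\end{pmatrix},\qquad X_0=\begin{pmatrix}0&0\\I_m&-I_m\end{pmatrix},\qquad Y_0=I_d.
\]
A query $a$ has output $f(X^\top a)^\top Y$, where $f(\xi):=\exp(\xi)/(n-d+\langle\exp(\xi),\one\rangle)\in\R^d$. This formula gives the stated cost of a pass.

Write a query as $(p,u)\in\R^m\times\R^m$. At $\theta_0$ its attention weights depend only on $u$. We denote them by $f_u:=f(u,-u)$, and put $\Sigma_u:=\diag(f_u)-f_uf_u^\top$. Let $\mathcal C:=\{0,\pm e_1,\dots,\pm e_m\}$. The rows of $A_1$, repetitions included, are:
\begin{itemize}
\item {\bf Anchors:} $(0,te_i)$ for $i\in[m]$ and $t\in\{-1,0,1,2\}$.
\item {\bf Curvature queries:} $(\sigma e_i+\chi e_j,u)$ for $1\le i\le j\le m$, $u\in\mathcal C$ and $\sigma,\chi\in\{\pm1\}$.
\item {\bf Forcing queries:} $(\pm e_i,0)$ for $i\in[m]$.
\end{itemize}
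So $n=\Theta(d^3)$. Split a direction as $\Delta=(Z,\Delta')$, where $Z$ is the top $m$ rows of $\Delta_X$.

\begin{lemma}\label{lem:gn}
Let $\Gamma:=2\Sigma_0^2+4(m+1)\sum_{u\in\mathcal C}\Sigma_u^2$. There is an operator $H'\succeq I/\poly(n)$ such that
\[
\|J\Delta\|^2=\sum_{i=1}^mz_i^\top\Gamma z_i+\langle\Delta',H'\Delta'\rangle.
\]
\end{lemma}
\begin{proof}
By Eq.~\eqref{eq:jac}, $(J\Delta)_{(p,u)}=p^\top Z\Sigma_u+\psi_u$, where $\psi_u:=(0,u)^\top\Delta_X\Sigma_u+f_u^\top\Delta_Y$ depends only on $\Delta'$. The queries are invariant under $p\mapsto-p$, so the cross terms cancel. For each $u\in\mathcal C$, the matrices $pp^\top$ of the curvature queries sum to $4(m+1)I$. Those of the forcing queries sum to $2I$. This gives the formula, with $\langle\Delta',H'\Delta'\rangle$ equal to the sum of $\|\psi_u\|^2$ over all queries.

To bound $H'$, let $\zeta$ be the largest absolute entry of $\Delta'$. Fix $i\in[m]$ and $j\in[d]$. Let $x$ be row $m+i$ of $\Delta_X$, and let $y$ be column $j$ of $\Delta_Y$. Put $c=1$ if $j=i$, $c=-1$ if $j=m+i$, and $c=0$ otherwise. Then
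\[
(n-2+2\cosh t)(\psi_{te_i})_j=te^{ct}\big(x_j-\langle f_{te_i},x\rangle\big)+e^ty_i+e^{-t}y_{m+i}+\sum_{i'\ne i,m+i}y_{i'}.
\]
Here $|\langle f_{te_i},x\rangle|=O(\zeta d/n)$. By Rolle's theorem, a nontrivial combination of $te^{ct},e^t,e^{-t},1$ has at most three real zeros. So the values $t=-1,0,1,2$ give one of three fixed invertible $4\times4$ systems for $x_j$, $y_i$, $y_{m+i}$ and the last sum. As $i$ and $j$ vary, these cover every entry of $\Delta'$. Therefore
\[
\zeta\le O(n)\langle\Delta',H'\Delta'\rangle^{1/2}+O(\zeta d/n).
\]
The last term can be absorbed, because $d/n=O(d^{-2})$.
\end{proof}

\subsection{Choosing the Labels}\label{sub:labels}

\begin{lemma}\label{lem:labels}
In $O(d^4)$ time one can compute labels $B_0$, with entries bounded by $\Lambda^{O(1)}$, such that $\nabla L_0(\theta_0)=0$ and $\nabla^2L_0(\theta_0)=\Phi\oplus H'$.
\end{lemma}
\begin{proof}
We make the residual $F(\theta_0)-B_0$ equal to $\sigma\chi\,r_{iju}$ on the curvature query $(\sigma e_i+\chi e_j,u)$, and zero on the other queries. The vectors $r_{iju}\in\R^d$ are chosen below. Up to a constant,
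\[
L_0(\theta)=\tfrac12\|F(\theta)-F(\theta_0)\|^2+\sum_{i\le j}\sum_{u\in\mathcal C}\Psi_{iju}(\theta),
\]
where
\[
\Psi_{iju}(\theta):=\sum_{\sigma,\chi}\sigma\chi\,\big\langle f(X^\top(0,u)+\sigma z_i+\chi z_j),\,Yr_{iju}\big\rangle.
\]
The first term of $L_0$ has zero gradient and Hessian $J^\top J$ at $\theta_0$.

Regard $z_i$ and $z_j$ as separate variables, and identify them afterwards if $i=j$. Then $\Psi_{iju}$ is odd in each of them. So the only term of degree at most two in its Taylor expansion is bilinear in $z_i,z_j$. The function $\xi\mapsto\langle f(\xi),r\rangle$ has gradient $y=(\diag(f)-ff^\top)r$ and Hessian $\diag(y)-yf^\top-fy^\top$. With $y_u:=\Sigma_ur_{iju}$, we get
\begin{equation}\label{eq:psi}
\Psi_{iju}(\theta_0+\Delta)=4z_i^\top\big(\diag(y_u)-y_uf_u^\top-f_uy_u^\top\big)z_j+O(\|\Delta\|^3).
\end{equation}
In particular, $\nabla L_0(\theta_0)=0$.

Let $\mathsf F\in\R^{d\times d}$ have columns $f_u-f_0$, for $u=e_1,\dots,e_m,-e_1,\dots,-e_m$. Let $\Pi$ swap coordinates $i$ and $m+i$ for all $i$. With $\kappa=e+e^{-1}-2\in(1,1.1)$,
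\[
(n+\kappa)\mathsf F=(e-1)I-(1-e^{-1})\Pi-\frac\kappa n\one\one^\top,\qquad
\Sigma_u^{-1}=\diag(f_u)^{-1}+\frac{\one\one^\top}{1-\langle f_u,\one\rangle}.
\]
The first matrix has smallest singular value at least $\kappa(1-d/n)\ge1/2$. So $\mathsf F^{-1}$ and $\Sigma_u^{-1}$ have norm $O(n)$. Each can be applied to a vector in $O(d)$ time, using the Sherman--Morrison formula for $\mathsf F$.

Fix $i\le j$. Let $T=T_{ij}$ if $i<j$, and $T=T_{ii}-\Gamma$ if $i=j$. Choose the $y_u$ with $u\ne0$ to be the columns of $-T\mathsf F^{-\top}/16$. Put $y_0=-\sum_{u\ne0}y_u$ and $r_{iju}=\Sigma_u^{-1}y_u$. Then
\[
\sum_u\diag(y_u)=0,\qquad-\sum_uy_uf_u^\top=-\sum_{u\ne0}y_u(f_u-f_0)^\top=T/16.
\]
Since $T$ is symmetric, Eq.~\eqref{eq:psi} sums over $u$ to $\frac12z_i^\top Tz_j+O(\|\Delta\|^3)$. By Lemmas~\ref{lem:form} and~\ref{lem:gn}, the Hessian of $L_0$ is $\Phi\oplus H'$.

Each pair $(i,j)$ costs $O(d^2)$ time. Computing $\Gamma$, and the rows $f_u^\top$ of $F(\theta_0)$, costs $O(d^4)$.
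\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
Let $g_i$ be row $i$ of $G$. Give $E$ the row $\pm\frac12\Sigma_0^{-1}g_i$ on the forcing query $(\pm e_i,0)$, and zero rows elsewhere. The terms containing $\psi_0$ cancel in pairs, so $\langle E,J\Delta\rangle=\sum_ig_i^\top z_i$. That is, $J^\top E=(G,0)$.

By Lemmas~\ref{lem:form}, \ref{lem:gn} and~\ref{lem:labels}, we have $H_0\succeq\Lambda^{-O(1)}I$ and $H_0^{-1}J^\top E=(\Phi^{-1}G,0)$. This vector contains $S^{-1}b$. Lemma~\ref{lem:plant} finishes the proof. The total time is $O(d^4)=O(N^2)$.
\end{proof}

\section{Analysis of Algorithm~\ref{alg:main}}\label{sec:alg}

Section~\ref{sub:pre} builds a preconditioner, and Section~\ref{sub:conv} proves Theorem~\ref{thm:upper}. Let $J_\lambda$ be $J\in\R^{nd\times2d^2}$ with the rows of $\sqrt\lambda I$ appended.

\begin{algorithm}[!ht]
\caption{Attention regression without a regularizer}\label{alg:main}
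\begin{algorithmic}[1]
\State Choose $\lambda=\Lambda^{O(1)}$ with $\lambda\ge\|J\|^2$, and set $\wt J\gets\sqrt\lambda I$
\While{$\lambda>1/\Lambda$}
\State $\lambda\gets\lambda/2$
\State Use $\wt J$ to estimate the leverage scores of $J_\lambda$ \Comment{$\wt O(1)$ passes}
\State Replace $\wt J$ by a rescaled sample of $\wt O(d^2)$ rows of $J_\lambda$
\EndWhile
\State Take $O(\log\Lambda)$ Newton steps from $\theta_0$, using $\wt J^\top\wt J$ as a preconditioner
\end{algorithmic}
\end{algorithm}

\subsection{The Preconditioner}\label{sub:pre}

We use a standard consequence of the matrix Chernoff bound.

\begin{fact}[See \cite{ss11,clm15}]\label{fac:sample}
Let $C$ have $N$ independent columns and rows $c_i$, and let $t_i\ge c_i^\top(C^\top C)^{-1}c_i$. Keep row $i$ independently with probability $p_i=\min\{1,c_0t_i\log(N/\delta)\}$, for a large constant $c_0$, and scale it by $p_i^{-1/2}$. With probability $1-\delta$, the result $\wt C$ has $O(\sum_it_i\log(N/\delta))$ rows and satisfies $\frac12C^\top C\preceq\wt C^\top\wt C\preceq\frac32C^\top C$.
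\end{fact}

\begin{lemma}\label{lem:pre}
With probability $1-1/\Lambda$, the loop maintains $\frac12J_\lambda^\top J_\lambda\preceq\wt J^\top\wt J\preceq\frac32J_\lambda^\top J_\lambda$, and it runs within the time bound of Theorem~\ref{thm:upper}.
\end{lemma}
\begin{proof}
The invariant holds initially. After $\lambda$ is halved, $\wt H:=\wt J^\top\wt J$ still approximates $J_\lambda^\top J_\lambda$ within a constant factor. So the leverage score of a row $c$ is within a constant factor of $c^\top\wt H^{-1}c=\|\wt J\wt H^{-1}c\|^2$. Forming and inverting $\wt H$ takes $\wt O(d^{2\omega})$ time.

Let $\Xi$ be a normalized random sign matrix with $O(\log\Lambda)$ columns. By the Johnson--Lindenstrauss lemma, the squared row norms of $J_\lambda\wt H^{-1}\wt J^\top\Xi$ estimate all the scores within a constant factor. Computing them takes $O(\log\Lambda)$ passes and $\wt O(d^4)$ further time. Scaled by a constant, they are upper bounds with sum $O(d^2)$. So Fact~\ref{fac:sample} restores the invariant with $\wt O(d^2)$ rows.

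It remains to write down the sampled rows. By Eq.~\eqref{eq:jac}, the row of $J$ for query $a$ and output coordinate $i$ is the functional
\[
\Delta\mapsto a^\top\Delta_X(A_2^\top v)+(A_3^\top f)^\top\Delta_Ye_i,\qquad v:=(\diag(f)-ff^\top)A_3Y_0e_i.
\]
After one forward computation, each $v$ costs $O(n)$. All the vectors $A_2^\top v$ and $A_3^\top f$ together cost $\wt O(\Tmat(d^2,n,d))$. This is $\wt O(\Tmat(n,n,d))$ if $n\ge d^2$, and $\wt O(d^{2\omega})$ otherwise. Expanding them into rows costs $\wt O(d^4)$.

There are $O(\log\Lambda)$ rounds. We make each fail with probability at most $\Lambda^{-c}$, for a large constant $c$, and take a union bound.
\end{proof}

\subsection{Convergence}\label{sub:conv}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The small residual and Lipschitz conditions give $J^\top J\succeq0.8\,lI$, and $\|\nabla^2L(\theta)-J^\top J\|\le0.3\,l$ throughout the ball. The loop ends with $\lambda\le1/\Lambda\le l$. By Lemma~\ref{lem:pre}, $\wt J^\top\wt J$ then approximates every Hessian in the ball within a constant factor.

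Preconditioned conjugate gradients therefore computes each Newton step to within $\Lambda^{-2}/20$ in $O(\log\Lambda)$ iterations. An iteration costs one pass and $O(d^4)$ further operations. Fact~\ref{fac:newton} completes the proof.
\end{proof}

\end{document}
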